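# Shifting the diagonal multipliers: a short proof that the Malick–Roupin bounds increase to the dual semidefinite bound

Claude

*Autonomous unpublished manuscript*

**Abstract** Malick and Roupin introduced lower bounds for 0-1 quadratic problems that depend on a parameter $\alpha>0$. They proved, under a Slater assumption, that the optimized bounds increase to the value of the dual semidefinite relaxation as $\alpha$ decreases to $0$. We prove this theorem without any duality theorem. Monotonicity and convergence follow from two explicit shifts of the multipliers, which need no Slater assumption and give an error estimate with the best constant. The assumption serves only to show, by compactness, that the suprema are finite and attained.

**Keywords** 0-1 quadratic programming, semidefinite programming, Lagrangian bounds, quadratic penalty, Slater condition

## 1 Introduction, motivations

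### 1.1 Semidefinite bounds with a tightness parameter

Semidefinite programming (SDP) gives strong bounds for binary quadratic problems, at a price that is often too high for branch-and-bound. Building on [Mal07], Malick and Roupin [MR13] proposed cheaper bounds, obtained by maximizing a differentiable concave function that depends on a parameter $\alpha>0$. Such bounds are used in exact solvers for $k$-cluster [MR12], max-cut [KMR14] and general binary quadratic problems [KMR17].

The main theorem of [MR13], its Theorem 4, explains the role of the parameter. If the SDP relaxation has a positive definite feasible point, then the maximum increases to the SDP bound as $\alpha\downarrow0$. The original proof applies strong duality twice, to the relaxation and to a regularized version of it. It then differentiates an optimal value function to get monotonicity, and uses a continuity property of concave functions to get the limit. Later accounts also reason on the regularized primal problem (see [WSH13, Sec. 3], [WSHT14, Prop. 1] and [HP20, Sec. 3.2]), so they need strong duality to reach the dual bounds.

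### 1.2 A proof that stays in the dual space

We compare the dual problems with each other directly. Given multipliers for one value of the parameter, we write down multipliers that are at least as good for any smaller value, including $0$. The gain is a perfect square. The goals of this note are:

- to prove monotonicity and convergence to the dual SDP bound in this way, using only that the constraints include $X_{ii}=1$ (Theorem 1);
- to prove that the suprema are attained under the Slater assumption of [MR13], which completes the proof of their theorem (Theorem 2).

The ingredients are classical. Adding a multiple of the identity to a dual slack matrix underlies the eigenvalue form of constant-trace SDPs [HR00]. It is also the usual way to repair an infeasible dual point, and the closest precedents for our argument are such repairs: [HP20, Prop. 1], [Lin23, Sec. 5.1.1] and [HX26, Prop. 3.3]. The formulation of Section 2.3 is a quadratic dual in the style of Dorn [Dor60]. What we add is the choice of shift, measured by a Frobenius norm instead of an extreme eigenvalue, and its use to compare any two values of the parameter.

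Section 2 defines the bounds and writes them in a common form. Section 3 proves the theorem. Section 4, which the proof does not need, contains complements and a comparison with earlier arguments.

## 2 The semidefinite bounds and their reformulation

### 2.1 Notation, three facts on symmetric matrices

The space $\mathscr S_N$ of real symmetric $N\times N$ matrices carries the inner product $\langle M,W\rangle=\operatorname{trace}(MW)$ and the Frobenius norm $\|\cdot\|$. The matrix $M_-$ is obtained from $M$ by replacing its positive eigenvalues by $0$. We use the following facts:

$$Y\preceq\|Y\|\,I,\tag{1}$$

$$\|M_-\|=\min\{\|W\| : W\in\mathscr S_N,\ M+W\succeq0\},\tag{2}$$

$$\langle S,X\rangle\ge\lambda_{\min}(X)\,\|S\|\qquad\text{for } S,X\succeq0.\tag{3}$$

Each is seen in an orthonormal eigenbasis. For (1), no eigenvalue of $Y$ exceeds $\|Y\|$. For (2), take $M$ diagonal: the constraint forces $W_{ii}\ge|M_{ii}|$ whenever $M_{ii}<0$, and $W=-M_-$ gives equality. For (3), take $S$ diagonal, and use $X_{ii}\ge\lambda_{\min}(X)$ and $\operatorname{trace}S\ge\|S\|$.

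### 2.2 The relaxation and the family of bounds

A quadratic problem in $n$ binary variables, with linear or quadratic constraints, has an SDP relaxation of order $N=n+1$:

$$\begin{cases}\min & \langle Q,X\rangle\\ & \langle A_i,X\rangle\le a_i,\quad i=1,\dots,m_I\\ & \langle B_j,X\rangle=b_j,\quad j=1,\dots,m_E\\ & X\succeq0.\end{cases}\tag{4}$$

Throughout, as in [MR13], *the equalities include $X_{ii}=1$ for $i=1,\dots,N$*. The data are otherwise arbitrary. For multipliers $y=(\lambda,\mu)$ in $\Lambda:=\mathbb R_+^{m_I}\times\mathbb R^{m_E}$, set

$$C(y):=Q+\sum_i\lambda_iA_i+\sum_j\mu_jB_j,\qquad \ell(y):=-a^\top\lambda-b^\top\mu.$$

The bounds of [MR13, Eq. (23)] and their best values are, for $\alpha>0$,

$$\Theta(y,\alpha):=\ell(y)-\frac1{2\alpha}\|C(y)_-\|^2-\frac\alpha2N^2,\qquad T(\alpha):=\sup_{y\in\Lambda}\Theta(y,\alpha).\tag{5}$$

We write $T(0)$ for the dual SDP bound, which is the value of [MR13, Eq. (21)]:

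$$T(0):=\sup\{\ell(y) : y\in\Lambda,\ C(y)\succeq0\}.\tag{6}$$

The Slater assumption of [MR13] is:

$$\text{problem (4) has a feasible point }\bar X\succ0.\tag{7}$$

The inequalities may be active at $\bar X$, and the constraints may be linearly dependent. The statement to be proved is the following.

**Theorem ([MR13, Th. 4])** *Assume (7). Then*

*(i) $\displaystyle\max_{y\in\Lambda}\Theta(y,\beta)\le\max_{y\in\Lambda}\Theta(y,\alpha)\le T(0)$ for $0<\alpha\le\beta$;*

*(ii) $\displaystyle\lim_{\alpha\downarrow0}\ \max_{y\in\Lambda}\Theta(y,\alpha)=T(0)$.*

### 2.3 Reformulation of the penalty (as a matrix variable)

For $\alpha\ge0$, call a pair $(y,Y)\in\Lambda\times\mathscr S_N$ *$\alpha$-admissible* if $C(y)+\alpha Y\succeq0$, and set

$$F_\alpha(y,Y):=\ell(y)-\frac\alpha2\big(\|Y\|^2+N^2\big).$$

Then, for every $\alpha\ge0$,

$$T(\alpha)=\sup\{F_\alpha(y,Y) : (y,Y)\text{ is }\alpha\text{-admissible}\}.\tag{8}$$

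For $\alpha=0$ this is (6). For $\alpha>0$ and fixed $y$, formula (2) with $W=\alpha Y$ says that the maximum over $Y$ is $\Theta(y,\alpha)$.

## 3 Study of the family of bounds

### 3.1 How close are the bounds to the SDP bound?

Let $d\in\Lambda$ have entries $1$ at the multipliers of the $N$ constraints $X_{ii}=1$, and $0$ elsewhere. For all $y\in\Lambda$ and $t\in\mathbb R$,

$$y+td\in\Lambda,\qquad C(y+td)=C(y)+tI,\qquad \ell(y+td)=\ell(y)-Nt.$$

In particular, by (1), the pair $(\|Q\|d,0)$ is admissible for every $\alpha\ge0$. So $T(\alpha)\in\mathbb R\cup\{+\infty\}$.

**Theorem 1 (Monotonicity and error estimate)** *Whether or not (7) holds, we have for $0\le\alpha\le\beta$*

$$T(\beta)\le T(\alpha)\qquad\text{and}\qquad T(0)-\frac\alpha2N(N-1)\le T(\alpha)\le T(0).$$

*Proof* Let $(y,Y)$ be $\beta$-admissible, and put $y':=y+(\beta-\alpha)\|Y\|\,d$. By (1),

$$C(y')+\alpha Y=\big(C(y)+\beta Y\big)+(\beta-\alpha)\big(\|Y\|I-Y\big)\succeq0,$$

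so $(y',Y)$ is $\alpha$-admissible. Moreover,

$$F_\alpha(y',Y)-F_\beta(y,Y)=\frac{\beta-\alpha}2\big(\|Y\|-N\big)^2\ge0.$$

By (8), $T$ is therefore nonincreasing on $[0,\infty)$. In particular $T(\alpha)\le T(0)$.

Next, if $y\in\Lambda$ and $C(y)\succeq0$, then $(y-\alpha d,I)$ is $\alpha$-admissible. Hence

$$T(\alpha)\ge F_\alpha(y-\alpha d,I)=\ell(y)-\frac\alpha2N(N-1),$$

and we take the supremum over such $y$. □

This proves (i) and (ii) with suprema in place of maxima.

### 3.2 When are the suprema attained?

Let $X$ be feasible in (4), let $(y,Y)$ be $\alpha$-admissible, and set $S:=C(y)+\alpha Y\succeq0$. The linear constraints on $X$ give $\ell(y)+\langle C(y),X\rangle\le\langle Q,X\rangle$. Substituting $C(y)=S-\alpha Y$ and completing the square, we get

$$F_\alpha(y,Y)+\langle S,X\rangle+\frac\alpha2\|Y-X\|^2\ \le\ \langle Q,X\rangle+\frac\alpha2\big(\|X\|^2-N^2\big).\tag{9}$$

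The rest is the usual compactness argument. It uses the elementary fact that a finitely generated convex cone is closed [Roc70, Th. 19.1]. Indeed, such a cone is the finite union of the cones spanned by linearly independent subsets of its generators.

**Theorem 2 (Attainment)** *Assume (7). Then the suprema in (5) and (6) are finite and attained.*

*Proof* Fix $\alpha\ge0$. It suffices to treat (8). Take a maximizing sequence $(y_k,Y_k)$, with $Y_k=0$ if $\alpha=0$. By (9) with $X=\bar X$ and by (3), the value $T(\alpha)$ is finite, and both $S_k=C(y_k)+\alpha Y_k$ and $Y_k$ are bounded. Hence $C(y_k)$ is bounded. So is $\ell(y_k)$, because $F_\alpha(y_k,Y_k)$ converges.

Pass to a subsequence along which $Y_k\to Y^*$ and $(C(y_k),\ell(y_k))$ converges. The set $\{(C(y),\ell(y)):y\in\Lambda\}$ is a translate of a finitely generated cone, so this limit is $(C(y^*),\ell(y^*))$ for some $y^*\in\Lambda$. Then $(y^*,Y^*)$ is $\alpha$-admissible and $F_\alpha(y^*,Y^*)=T(\alpha)$. □

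Theorems 1 and 2 together prove [MR13, Th. 4] in full.

## 4 Complements and comparison

### 4.1 Back to the primal relaxation

Inequality (9) at $\alpha=0$ gives $T(0)\le\operatorname{val}(4)$. With Theorem 1, this yields $\Theta(y,\alpha)\le\operatorname{val}(4)$, which is the bound of [MR13, Th. 3].

The original proof of Theorem 4 starts by quoting the equality $T(0)=\operatorname{val}(4)$. Here that classical equality comes out as a consequence, through the standard recovery of a primal point from a quadratic penalty (see e.g. [WSH13, Eq. (18)]).

**Corollary 1 (No duality gap)** *Assume (7). Then $T(0)=\operatorname{val}(4)$.*

*Proof* Fix $\alpha>0$, let $y$ maximize $\Theta(\cdot,\alpha)$ over $\Lambda$, and set $Y:=-C(y)_-/\alpha\succeq0$. Then $(y,Y)$ solves (8). For $z=(\lambda,\mu)\in\Lambda$ and $t\in[0,1]$, the pair

$$\Big(y+t(z-y),\ Y-\frac t\alpha\big(C(z)-C(y)\big)\Big)$$

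is $\alpha$-admissible. Its value is a polynomial in $t$ that is maximal on $[0,1]$ at $t=0$, so the coefficient of $t$ is nonpositive. This reads

$$\langle Q,Y\rangle+\sum_i\lambda_i\big(\langle A_i,Y\rangle-a_i\big)+\sum_j\mu_j\big(\langle B_j,Y\rangle-b_j\big)\le\ell(y)+\langle C(y),Y\rangle.$$

The left-hand side is thus bounded above on $\Lambda$, which forces $Y$ to be feasible in (4). Taking $z=0$ and using $\langle C(y),Y\rangle=-\alpha\|Y\|^2$, we obtain

$$\operatorname{val}(4)\le\langle Q,Y\rangle\le\ell(y)-\alpha\|Y\|^2\le T(\alpha)+\frac\alpha2N^2\le T(0)+\frac\alpha2N^2.$$

Now let $\alpha\downarrow0$. □

### 4.2 Examples

*Example 1 (The constant is sharp)* Take $Q=0$ and only the constraints $X_{ii}=1$. Inequality (9) with $X=I$ gives $T(\alpha)\le-\alpha N(N-1)/2$ for all $\alpha\ge0$, and $y=0$ gives $T(0)\ge0$. So the lower estimate in Theorem 1 is an equality for every $N$ and $\alpha$. □

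*Example 2 (Product constraints)* In the heaviest subgraph and bisection problems of [MR13], the lifted cardinality and product constraints amount to $Xu=0$, where $u=(n-2k,1,\dots,1)^\top$. Every feasible matrix is singular, a well-known effect of such constraints (see e.g. [HX26, Sec. 2.3]). Thus (7) fails for two of the three test problems of [MR13]. Theorem 1 still applies to them. □

*Example 3 (Attainment can fail without (7))* Take $N=3$, the objective $\langle Q,X\rangle=2X_{13}-2X_{23}$, and the constraints $X_{ii}=1$ and $X_{12}=1$. Then $C(y)$ ranges over all symmetric matrices with $C_{13}=1$ and $C_{23}=-1$. Let $X$ be the feasible matrix with $X_{13}=X_{23}=0$. Since there are no inequality constraints, (9) is an equality:

$$F_\alpha(y,Y)=-2\alpha-\langle S,X\rangle-\frac\alpha2\|Y-X\|^2.$$

The choice $Y=X$ and $S=ww^\top$, with $w=(t,-t,1/t)^\top$, has value $-2\alpha-1/t^2$. So $T(\alpha)=-2\alpha$. A maximizer would satisfy $\alpha Y=\alpha X$ and $\langle S,X\rangle=0$. These give $S_{13}=1$ and $S_{33}=0$, which is impossible for $S\succeq0$. □

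### 4.3 Comparison with the primal argument

The shortest earlier route that we know is a trimmed form of the reasoning in [MR13] and [WSH13]. It starts from the identity

$$T(\alpha)=\min\Big\{\langle Q,X\rangle+\frac\alpha2\big(\|X\|^2-N^2\big) : X\text{ feasible in (4)}\Big\},\qquad\alpha\ge0,\tag{10}$$

and concludes with the bounds $N\le\|X\|^2\le N^2$ for feasible $X$. The work then lies in (10) and in the existence of optimal multipliers, that is, in a strong duality theorem for convex problems with both conic and polyhedral constraints.

The proof of Theorem 1 replaces (10) by the inequalities $Y\preceq\|Y\|I$ and $(\|Y\|-N)^2\ge0$. It uses no primal problem, separating hyperplane, optimal solution or derivative. Theorem 2 needs only a convergent subsequence in a closed set.

A minimax theorem gives (10) for feasible problems even without (7). So the error estimate and the removal of (7) can also be reached by the primal route, and our contribution is the proof rather than these refinements. Our comparison concerns the arguments cited at the end of Section 1.1. We cite [MR12], [KMR14] and [KMR17] for their algorithms, and have not compared with their full texts.

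### 4.4 Conclusions, perspectives

The monotonicity and convergence in the Malick–Roupin theorem come from moving the multipliers along the single direction $d$. The argument is constructive. Taking $Y=-C(y)_-/\beta$ in the proof of Theorem 1 gives, for every $y\in\Lambda$ and $0<\alpha\le\beta$,

$$\Theta\Big(y+\big(1-\tfrac\alpha\beta\big)\|C(y)_-\|\,d,\ \alpha\Big)\ \ge\ \Theta(y,\beta).$$

A solver can therefore lower the parameter at any iterate without weakening its current bound, using a norm it has already computed. We have not tested whether this restart saves computing time.
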